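# The Min-Max Gap in Converse Bounds for Noisy Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-adaptive group testing with $k\le p/3$ defectives among $p$ items, where the probability of a positive outcome depends on the number of defectives tested and is bounded away from $0$ and $1$. Scarlett and Cevher gave a converse for arbitrary matrices whose final step exchanges a minimum and a maximum, and knew of no case in which this loses anything. We determine the worst-case loss. For $k=\lfloor p^\theta\rfloor$ and models that may depend on $p$, it is asymptotically the factor $1+\log\frac1{1-\theta}$. For $k=\Theta(p)$ it has order $\log\log p$: one fixed monotone model has a max-min bound of $\Theta(p)$ but a true threshold of $\Theta(p\log\log p)$, and attaining this order takes $\Theta(\log\log p)$ different test sizes. We find the leading constant of this threshold using a new weak converse, which also gives the exact threshold of every such model in the high-noise limit when $k=o(p)$.

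## I. Introduction

In group testing, an unknown set $S\subset\{1,\dots,p\}$ of defective items is to be identified from tests on pools of items. We take $S$ uniform among the sets of size $k$, where $1\le k\le p/3$. A test containing $V$ defectives returns $Y\in\{0,1\}$ with

$$\mathbb P[Y=1\mid S]=f(V),\qquad \rho\le f\le 1-\rho. \tag{1}$$

Here $\rho>0$ is fixed, and $f$ is non-constant on $\{0,\dots,k\}$ and may depend on $p$. These assumptions hold throughout.

The $n$ tests are the rows of a binary matrix chosen in advance, and their outcomes are independent given $S$. We write $P_{\rm e}$ for the probability that an optimal decoder fails to output $S$. We call $\bar n$ the *threshold* if, for each $\eta>0$, $P_{\rm e}\to0$ is attainable with $n\le(1+\eta)\bar n$ and forces $n\ge(1-\eta)\bar n$ for large $p$.

The usual converse reveals a random subset $T\subset S$ of size $k-\ell$ to the decoder. The remaining uncertainty, and the information supplied by one test of size $m$, are

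$$L_\ell=\log\binom{p-k+\ell}{\ell},\qquad I_\ell(m)=I(S;Y\mid T).$$

The two orders of optimization give

$$\underline N=\max_{\ell}\min_m\frac{L_\ell}{I_\ell(m)},\qquad N_r=\min_{P_U}\max_{\ell}\frac{L_\ell}{\mathbb E[I_\ell(U)]}, \tag{2}$$

where $1\le\ell\le k$ and the random size $U$ takes at most $r\in\{1,2,\dots,\infty\}$ values.

These quantities also have a *Bernoulli version*. There $I_\ell(m)$ is replaced by $I(X_{\rm dif};Y\mid X_{\rm eq})$, where $X_{\rm dif}$ and $X_{\rm eq}$ have $\ell$ and $k-\ell$ i.i.d. Bernoulli$(\nu/k)$ entries, and one optimizes over $\nu\in[0,k]$ instead of $m$. We mean the fixed-size version unless stated otherwise.

Scarlett and Cevher [1] aimed to show that the Bernoulli $N_1$ is a converse for arbitrary matrices. They proved this for $N_\infty$, with a remainder $\Delta_\ell=O(\ell k\log p/p)$ added to the mutual information. They stated their Theorem 2 with the smaller $\underline N$, and reported knowing no example with a gap [1, Remark 3]. They also suggested that their bounds might be improvable for $k=\Theta(p)$.

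The closest other work is the following.

- Mutual information bounds with revealed defectives are due to Malyutov [2] and to Atia and Saligrama [3].
- For monotone $f$ obeying (1), Cheng, Jaggi and Zhou [4] found the optimal number of tests up to a constant when $k=p^\theta$. Their upper and lower bounds contain $k\log p$ and $k\log\frac pk$, which separate when $k=\Theta(p)$.
- Exact thresholds for particular random designs are known for symmetric noise [5] and, partly conditionally, for noiseless threshold tests [6]. The latter paper notes that its two constraints prefer different test densities, and leaves arbitrary designs open. Converses for selectable thresholds appear in [7], under regularity assumptions on the design.
- For a noisy OR test at constant prevalence, Hintze, Krieg, Scheftelowitsch and Zhu [8] found the exact threshold. It has order $p\log p$, and almost all of their tests have one size.

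### A. Contributions

Theorem 1 bounds the ratios between the quantities in (2). It also shows that $N_r$ is, up to a factor depending only on $\rho$, the optimal number of tests with $r$ sizes.

Theorem 2 is a converse for arbitrary matrices that enlarges the numerator $L_\ell$ by a factor of up to four, for $\ell$ small compared with $p$. Theorem 3 shows that it gives the exact threshold in two settings: high noise with $k=o(p)$, and a class of fixed models with $k=\Theta(p)$.

Theorem 4 gives monotone models attaining the ratios in Theorem 1. It answers the question in [1, Remark 3], and shows that $N_1$ is not in general a converse for arbitrary matrices. It also exhibits a fixed model whose threshold is an explicit constant times $p\log\log p$.

### B. Notation

Logarithms are natural, and $d(\cdot\|\cdot)$ is binary relative entropy. Positive constants $c,C$ may depend on $\rho$, and on $\beta,\theta$ where these appear. Let $s_1,\dots,s_k$ list $S$ in random order, and put $T_j=\{s_1,\dots,s_j\}$ and $T=T_{k-\ell}$. A given test contains $V_{\rm eq}$ elements of $T$ and $V_{\rm dif}$ elements of $S\setminus T$.

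Let $\sigma_\ell^2=\mathbb E[\mathrm{Var}(f(V)\mid V_{\rm eq})]$. Note that $\sigma_\ell$ is a seminorm in $f$. By Taylor's theorem,

$$d(a\|a')=\frac{(a-a')^2}{2z(1-z)}\ \text{ for some $z$ between $a$ and $a'$},\qquad\text{so}\qquad 2\sigma_\ell^2\le I_\ell\le\sigma_\ell^2/\rho. \tag{3}$$

Since $L_\ell=\sum_{i\le\ell}\log(1+\frac{p-k}i)$, the ratio $L_\ell/\ell$ is strictly decreasing. It lies in $[1,\log p]$ and is within $1$ of $\log\frac p\ell$. As also $L_\ell\ge\log(p-k)$,

$$\textstyle\sum_\ell e^{-cL_\ell}\to0\quad\text{for each fixed }c>0. \tag{4}$$

Finally, define $G_r(\Lambda)=1+r(\Lambda^{1/r}-1)$ for $\Lambda\ge1$. This decreases in $r$ from $G_1(\Lambda)=\Lambda$ to $G_\infty(\Lambda)=1+\log\Lambda$.

## II. Upper Bounds on the Gap

**Theorem 1.** *Let $1\le\ell_0\le k$ and $\Lambda=\ell_0L_1/L_{\ell_0}$.*

*(i) In both versions,*

$$\underline N\le N_r\le\Big(G_r(\Lambda)+\frac k{\ell_0}-1\Big)\underline N. \tag{5}$$

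*If $\ell_0=k$, then also $N_r\le\Lambda^{1/r}N_\infty$.*

*(ii) With at most $r$ test sizes, $P_{\rm e}\to0$ requires $n\ge(1-o(1))N_r$, and is attainable with $n=\lceil6N_r/\rho\rceil$.*

**Remark 1.** Take $\ell_0=k$. If $k=\lfloor p^\theta\rfloor$, then $\Lambda\to\frac1{1-\theta}$. In all cases $\Lambda\le\log p$, so $N_\infty\le(1+\log\log p)\underline N$, and $\lceil\log\log p\rceil$ sizes suffice for an order-optimal matrix.

For $k=\Theta(p)$ and fixed $r$, the choice $\ell_0=\lceil k(\log p)^{-1/(2r)}\rceil$ gives $N_r/\underline N=O\big((\log p/\log\log p)^{1/r}\big)$.

*Proof of Theorem 1.*

*Step 1 (Allocate Tests Across Scales):* Appendix A shows that, in both versions,

$$\ell\mapsto I_\ell\text{ is non-decreasing and concave, with }I_0=0. \tag{6}$$

In particular, $I_\ell/\ell$ is non-increasing. Observe that $N_r$ is the least total of non-negative weights $n_m$, at most $r$ of them non-zero, such that $\sum_mn_mI_\ell(m)\ge L_\ell$ for all $\ell$. The first inequality in (5) is then immediate. For the second it suffices to treat finite $r$.

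Put $y_i=\Lambda^{i/r}L_{\ell_0}/\ell_0$. For $1\le i\le r$, let $\ell_i$ be the largest $\ell$ with $L_\ell/\ell\ge y_{i-1}$, so that $\ell_1=\ell_0$. Let $m_i$ maximize $I_{\ell_i}$. Then $I_\ell(m_i)/\ell\ge y_{i-1}/\underline N$ for all $\ell\le\ell_i$.

Give each $m_i$ the weight $(\Lambda^{1/r}-1)\underline N$, and give $m_1$ an additional $(k/\ell_0)\underline N$. If $L_\ell/\ell\in[y_{i-1},y_i]$, then

$$\frac1\ell\sum_mn_mI_\ell(m)\ge y_0+\sum_{i'\le i}(y_{i'}-y_{i'-1})=y_i\ge\frac{L_\ell}\ell .$$

This covers all $\ell\le\ell_0$. For $\ell>\ell_0$, the additional weight alone supplies at least $kL_{\ell_0}/\ell_0\ge L_\ell$. This proves (5).

When $\ell_0=k$, keep only the $r$ constraints $\ell_1,\dots,\ell_r$. The resulting linear program has value at most $N_\infty$, and has an optimal solution with at most $r$ non-zero weights. By (6), multiplying that solution by $\Lambda^{1/r}$ satisfies every constraint.

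*Step 2 (Converse):* As in [1], Fano's inequality shows that tests of sizes $m_1,\dots,m_n$ must satisfy

$$\sum_{i=1}^nI_\ell(m_i)\ge(1-P_{\rm e})L_\ell-\log2\qquad\text{for all }\ell. \tag{7}$$

This gives the lower bound in (ii).

*Step 3 (Achievability):* Generate rows independently, each by drawing a size $U$ and then a uniform pool of that size. Let $\mathcal E_\ell$ be the event that some $k$-set $S'$ with $|S\setminus S'|=\ell$ is at least as likely as $S$. When analyzing one row, symmetry lets us fix the pool and randomize the sets instead.

Given $T$, let $\mathsf Ku(S)$ be the average of a function $u(S')$ over the $k$-sets $S'$ with $S\cap S'=T$. This is the normalized adjacency operator of a Kneser graph. Its eigenvalues are $(-1)^i\binom{p-k-i}{\ell-i}/\binom{p-k}\ell$ for $0\le i\le\ell$, with $i=0$ corresponding to constants [9]. Hence, in mean-square norm,

$$\|\mathsf Ku\|\le\zeta\|u\|\quad\text{for $u$ of mean zero},\qquad\zeta=\frac\ell{p-k}\le\frac12. \tag{8}$$

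Thus the counts $V,V'$ of $S,S'$ in a pool satisfy $\mathbb E[(f(V)-f(V'))^2]\ge2(1-\zeta)\sigma_\ell^2\ge\rho I_\ell$.

Bernoulli laws with means $a,a'$ have Bhattacharyya coefficient at most $1-\frac12(a-a')^2$, and there are at most $e^{2L_\ell}$ competing sets. Therefore

$$\mathbb P[\mathcal E_\ell]\le\exp\big(2L_\ell-\tfrac\rho2\,n\,\mathbb E[I_\ell(U)]\big). \tag{9}$$

Choose $P_U$ attaining $N_r$ and apply (4). ∎

## III. Sharpened Converse and Exact Thresholds

Define

$$L_\ell^*=\bigg(\sqrt{\log\tbinom k\ell}+\sqrt{L_\ell}\bigg)^2,\qquad N^*=\min_{P_U}\max_\ell\frac{L_\ell^*}{\mathbb E[I_\ell(U)]},$$

so that $N_\infty\le N^*\le4N_\infty$. Let $v_\delta$ be the least $v\ge0$ such that $f$ varies by at most $\delta$ on $\{v,\dots,k\}$.

**Theorem 2.** *There is $C_0=C_0(\rho)$ such that, for every $\eta>0$, some $\delta,\xi>0$ depending only on $\eta,\rho$ have the following property. If a sequence of matrices with test sizes $m_1,\dots,m_n$ has $P_{\rm e}\to0$, then for large $p$ and all $\ell\le\min\{k,\xi p\}$,*

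$$\sum_{i=1}^n\Big(I_\ell(m_i)+C_0v_\delta\frac\ell k\Big)\ge(1-\eta)L_\ell^*. \tag{10}$$

**Theorem 3.** *The threshold is $N^*$ in each of the following cases.*

*(a) $k=o(p)$ and $\max f-\min f\to0$.*

*(b) $k/p\to\beta\in(0,\frac13)$, the function $f$ is independent of $p$ and has a limit at infinity, $N^*/p\to\infty$, and*

$$\Gamma(m)=m\,\mathbb E\big[(f(B_m+1)-f(B_m))^2\big],\qquad B_m\sim\mathrm{Binomial}(m-1,\beta),$$

*is unbounded in $m$.*

**Remark 2.** For $\ell=1$, the numerator $L_\ell^*$ is essentially the expression $(\sqrt{\log k}+\sqrt{\log p})^2$ known from Gaussian variable selection [10]. Theorem 2 establishes its analogue at every scale $\ell\le\xi p$, with no restriction on item degrees or on the overlaps of tests.

The main tool is the lemma below. Its proof, in Appendix B, combines a coupling of Marton's type [11] with the I-MMSE identity [12]. Strengthened forms of Fano's inequality such as [13] lose order $\sqrt n$, which is too much for small $\ell$. Adding a weak Gaussian observation removes the dependence on $n$.

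**Lemma 1.** *For $\tau$ in a finite set, let $W_\tau$ be a product of $n$ Bernoulli laws with means in $[\rho,1-\rho]$ and log-odds vector $\phi(\tau)$. For $\delta>0$, put $R_\tau=W_\tau\times\mathcal N(\sqrt\delta\,\phi(\tau),I_n)$. Let $\bar T$ be random, and let $O$ have law $R_{\bar T}$ given $\bar T$. Then every $\bar Y\in\{0,1\}^n$ jointly distributed with $\bar T$ satisfies*

$$H(\bar T\mid O)\le H(\bar T\mid\bar Y)+\Big(1+\frac1{\rho\delta}\Big)D,\qquad D=\mathbb E\big[D(P_{\bar Y|\bar T}\|W_{\bar T})\big].$$

We also use that, for any test and $j<k$,

$$\mathbb P[\text{the test contains $s_{j+1}$ and fewer than $v$ elements of $T_j$}]\le\frac v{j+1}. \tag{11}$$

Indeed, such a test contains at most $v$ elements of $T_{j+1}$, and $s_{j+1}$ is uniform on $T_{j+1}$.

*Proof of Theorem 2.* We may assume $\eta<\frac14$, and it suffices to prove (10) with $1-O(\eta)$ on the right.

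*Step 1 (Reduction):* Set

$$A=\log\frac k\ell,\qquad B=\log\frac p\ell,\qquad\kappa=\frac1\ell\sum_iI_\ell(m_i)+C_0v_\delta\frac nk.$$

Choosing $\xi$ small makes $B$ as large as needed. We have $\log\binom k\ell\le\ell(A+1)$ and $|L_\ell/\ell-B|\le1$.

If $A\le\eta^2B$, then $L_\ell^*\le(1+O(\eta))L_\ell$, and (7) suffices. Otherwise $\ell\le k/2$, and it suffices to derive a contradiction from

$$\kappa<(1-4\eta)(\sqrt A+\sqrt B)^2. \tag{12}$$

Note that (12) implies $\kappa\le4B$.

*Step 2 (An Auxiliary Problem with Small Equivocation):* Let $j=k-\ell$. For a set $\tau$ of at most $k$ items, let $f_i(\tau)$ be the probability that test $i$ is positive given $S\supseteq\tau$. Define $W_\tau$ and $R_\tau$ from these means as in Lemma 1. When $|s|=k$, $W_s$ is the true law of the outcomes given $S=s$.

Let $\mathcal D_s$ be the decoding region of $s$, and let $\mathcal S=\{s:W_s(\mathcal D_s)\ge\frac12\}$. Then $\mathbb P[S\notin\mathcal S]\le2P_{\rm e}$. Draw $\bar S$ uniformly from $\mathcal S$. Given $\bar S$, independently draw:

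- a uniform subset $\bar T\subseteq\bar S$, whose size is equally likely to be $j$ or $j+1$;
- an outcome vector $\bar Y\sim W_{\bar S}(\cdot\mid\mathcal D_{\bar S})$.

Conditioning on correct decoding in this way is a standard change of measure [14]. Since $\bar Y$ determines $\bar S$, we have $H(\bar T\mid\bar Y)\le\log2+\log\binom k\ell$.

The negative part of $\log(W_s/W_\tau)$ has $W_s$-mean at most $1/e$. So for $s\in\mathcal S$,

$$D\big(W_s(\cdot\mid\mathcal D_s)\,\|\,W_\tau\big)\le\log2+2\,\mathbb E_{W_s}\Big[\log\frac{W_s}{W_\tau}\Big]^+\le2+2D(W_s\|W_\tau).$$

Under the original prior, $\mathbb E[D(W_S\|W_{T_j})]=\sum_iI_\ell(m_i)\le\ell\kappa$, and the same bound holds for $T_{j+1}$. Conditioning on $\mathcal S$ at most doubles these averages. Convexity of relative entropy therefore gives $D\le2+4\ell\kappa$. For $\delta\le1$, Lemma 1 yields

$$H(\bar T\mid O)\le C\ell B/\delta. \tag{13}$$

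*Step 3 (Reduction to Binary Tests):* The chain rule gives

$$H(\bar T\mid O)\ge\sum_{a=1}^pH\big(\mathbf 1\{a\in\bar T\}\,\big|\,\bar T\setminus\{a\},O\big).$$

The entropy of a Bernoulli$(z)$ variable is at least $\min\{z,1-z\}$. Hence the right side is at least

$$\sum_{|\tau|=j,\ a\notin\tau}\int\min\big\{P_{\bar T}(\tau)R_\tau,\ P_{\bar T}(\tau\cup\{a\})R_{\tau\cup\{a\}}\big\}.$$

Call a set $\tau$ of size $j$ or $j+1$ *good* if $\mathbb P[S\in\mathcal S\mid S\supseteq\tau]\ge\frac12$. A good set has $P_{\bar T}(\tau)\ge\frac14\binom p{|\tau|}^{-1}$. The event $\mathcal G$ that both $T_j$ and $T_{j+1}$ are good has probability at least $1-8P_{\rm e}$. The sum above has $\binom pj(p-j)=\binom p{j+1}(j+1)$ terms, so

$$H(\bar T\mid O)\ge\frac18\,\mathbb E\Big[\mathbf 1_{\mathcal G}\int\min\{pR_{T_j},\,kR_{T_{j+1}}\}\Big]. \tag{14}$$

*Step 4 (The Two Hypotheses Are Close):* Write $\phi^0=\phi(T_j)$, $\phi^1=\phi(T_{j+1})$ and $\psi(z)=\log(1+e^z)$. Define

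$$K=\frac12\sum_i\big(\delta+\max\psi''\big)(\phi_i^1-\phi_i^0)^2,$$

where each maximum is over the segment joining $\phi_i^0$ and $\phi_i^1$.

The divergence $d_i=d(f_i(T_{j+1})\|f_i(T_j))$ equals $\frac12\psi''(z)(\phi^1_i-\phi^0_i)^2$ for some $z$ on that segment. By (6),

$$\mathbb E[d_i]=I_\ell(m_i)-I_{\ell-1}(m_i)\le I_\ell(m_i)/\ell.$$

If test $i$ contains at least $v_\delta$ elements of $T_j$, its two means differ by at most $\delta$. Its term in $K$ is then at most $(1+C\delta)d_i$.

Otherwise, its term is at most $C(f_i(T_{j+1})-f_i(T_j))^2$. Given $T_j$, the variable $f_i(T_{j+1})$ has mean $f_i(T_j)$ and depends only on whether $s_{j+1}$ is in the test. Its conditional variance is thus at most the conditional probability of that event. By (11), these terms contribute at most $2Cv_\delta n/k$ to $\mathbb E[K]$.

For suitable $C_0$ and $\delta$, we conclude that $\mathbb E[K]\le(1+\eta)\kappa$. By Markov's inequality and (12), for large $p$ there is probability at least $\eta/4$ that $\mathcal G$ holds and

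$$K\le(1-\eta)(\sqrt A+\sqrt B)^2. \tag{15}$$

*Step 5 (Contradiction):* Suppose (15) holds, and let $\lambda=\sqrt B/(\sqrt A+\sqrt B)$. Let $R$ be the law of the form in Lemma 1 with log-odds $(1-\lambda)\phi^0+\lambda\phi^1$.

Under $R$, the variables $\log(R/R_{T_j})$ and $\log(R/R_{T_{j+1}})$ have means at most $\lambda^2K$ and $(1-\lambda)^2K$, and variances at most $2K$. By Chebyshev's inequality, with probability at least $\frac12$ neither exceeds its mean by more than $\sqrt{8K}\le6\sqrt B$. Hence

$$\int\min\{pR_{T_j},kR_{T_{j+1}}\}\ge\tfrac12e^{-6\sqrt B}\min\big\{pe^{-\lambda^2K},ke^{-(1-\lambda)^2K}\big\}\ge\tfrac\ell2\,e^{\eta A-6\sqrt B}.$$

Since $A>\eta^2B$, (14) gives $H(\bar T\mid O)\ge\frac\eta{64}\,\ell\,e^{\eta^3B-6\sqrt B}$. This contradicts (13) once $B$ is large enough. ∎

*Proof of Theorem 3.* Fix $\eta\in(0,1)$.

*Step 1 (A Matching Error Bound):* Use the random matrix from the proof of Theorem 1. We apply Gallager's method as in [3], using (8) to handle the dependence within a row.

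For $\lambda\in(0,1]$, let $g_y(s)=\mathbb P[Y=y\mid S=s]^{1/(1+\lambda)}$ for the pool under consideration. For each of the $\binom k\ell$ choices of $S\cap S'$, condition on the test sizes, the columns of $S$ and the outcomes. Bound each pairwise error by Markov's inequality with exponent $1/(1+\lambda)$, and raise the union bound over $S'$ to the power $\lambda$. This gives

$$\mathbb P[\mathcal E_\ell]\le\binom k\ell e^{\lambda L_\ell}\,\Pi^n,\qquad\Pi=\sum_y\mathbb E\big[g_y(\mathsf Kg_y)^\lambda\big]. \tag{16}$$

Condition on the pool and on $T=\tau$. Since $\sum_yg_y^{1+\lambda}=1$, the inequalities of Hölder and Jensen show that the conditional value of $\Pi$ is at most $1$.

Suppose that $V_{\rm eq}\ge v_\delta$. Write $g_y=\bar g_y(1+u_y)$, where $u_y$ has mean zero and $|u_y|=O(\delta)$. By $(1+z)^\lambda\le1+\lambda z$, (8) and Taylor's theorem,

$$\mathbb E[(1+u_y)(1+\mathsf Ku_y)^\lambda]\le1+\lambda\zeta\|u_y\|^2,$$

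$$\mathbb E[(1+u_y)^{1+\lambda}]\ge1+(1-O(\delta))\tfrac{\lambda(1+\lambda)}2\|u_y\|^2.$$

Let $\bar f$ be the conditional mean of $f(V)$. The mean value theorem and (3) give

$$\sum_y\bar g_y^{1+\lambda}\|u_y\|^2=\frac{(1+O(\delta))\,\mathrm{Var}(f(V)\mid T=\tau)}{(1+\lambda)^2\bar f(1-\bar f)}=\frac{2+O(\delta)}{(1+\lambda)^2}\,I(S;Y\mid T=\tau).$$

So the conditional value of $\Pi$ is at most $1-(1-O(\delta+\zeta))\frac\lambda{1+\lambda}I(S;Y\mid T=\tau)$.

For the remaining $\tau$, (3) gives $I(S;Y\mid T=\tau)\le C\,\mathbb P[V_{\rm dif}\ge1\mid T=\tau]$. By (11), their contribution to $I_\ell$ is at most $C\min\{1,\frac{\ell v_\delta}{k-\ell+1}\}$. This is at most $C_0v_\delta\ell/k$, after enlarging $C_0$. Thus

$$-\log\Pi\ge(1-O(\delta+\zeta))\frac\lambda{1+\lambda}\Big(\mathbb E[I_\ell(U)]-C_0v_\delta\frac\ell k\Big).$$

Choose $\lambda=\max\{\eta,(\log\binom k\ell/L_\ell)^{1/2}\}$. Then $\log\binom k\ell\le\lambda^2L_\ell$ and $(1+\lambda)^2L_\ell\le(1+\eta)^2L_\ell^*$. For sufficiently small $\delta,\xi$ and all $\ell\le\xi p$, (16) therefore shows that

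$$n\Big(\mathbb E[I_\ell(U)]-C_0v_\delta\frac\ell k\Big)\ge(1+\eta)^4L_\ell^*\quad\Longrightarrow\quad\mathbb P[\mathcal E_\ell]\le e^{-\eta^2L_\ell}. \tag{17}$$

*Step 2 (Case (a)):* For large $p$ we have $v_\delta=0$ and $k\le\xi p$. The result follows from (10), (17) and (4).

*Step 3 (Case (b)):* Here $v_\delta$ is bounded in $p$. We claim that, for some fixed size $m_0$, some fixed $\xi'\in(0,\xi]$ and all large $p$,

$$\eta I_\ell(m_0)\ge2C_0v_\delta\frac\ell k\quad(\ell\le\xi'p),\qquad I_\ell(m_0)=\Omega(1)\quad(\ell>\xi'p). \tag{18}$$

To see this, fix $m$ and let $\ell=\lfloor\xi'p\rfloor$. In the limit, the $m$ tested items lie independently in $T$, in $S\setminus T$, or outside $S$, with probabilities $\beta-\xi'$, $\xi'$ and $1-\beta$. Retaining only $V_{\rm dif}\in\{0,1\}$ in the conditional variance, (3) gives

$$\liminf_{p\to\infty}\frac k\ell I_\ell(m)\ge2\beta\,\Gamma(m)-O_m(\xi').$$

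Choose $m_0$ with $\Gamma(m_0)$ large, and then $\xi'$ small. The claim for all other $\ell$ follows from (6).

For the converse, (7) gives $n\ge(1-o(1))N^*/4=\omega(p)$, whereas $L_\ell^*\le4p$. By (10) and (18),

$$\sum_iI_\ell(m_i)+\eta nI_\ell(m_0)\ge(1-\eta)L_\ell^*\qquad\text{for every }\ell.$$

Hence $(1+\eta)n\ge(1-\eta)N^*$.

For achievability, mix a distribution attaining $N^*$ with the size $m_0$ in proportions $1:\eta$, and take $n=\lceil(1+\eta)^5N^*\rceil$. By (18), we can apply (17) for $\ell\le\xi'p$ and (9) for $\ell>\xi'p$. Then (4) gives $P_{\rm e}\to0$. ∎

## IV. Models Attaining the Gap

**Theorem 4.** *(a) Let $k/p\to\beta\in(0,\frac13)$, and consider the fixed non-decreasing model*

$$f(v)=\frac12-\frac18\sum_{t\in\{16,16^2,\dots\}}\frac{\sqrt{\log t}}{t^{1/4}}\,\mathbf 1\{v<t\}. \tag{19}$$

*Its threshold is*

$$128\sqrt{2\pi(1-\beta)}\;k\log\log p=(4+o(1))N_\infty.$$

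*In both versions, $\underline N=\Theta(p)$, and $N_r=\Theta\big(p(\log p/\log\log p)^{1/r}\big)$ for each fixed finite $r$. Matrices with $n=O(p\log\log p)$ and $P_{\rm e}\to0$ must use $\Omega(\log\log p)$ test sizes.*

*(b) Let $k=\lfloor p^\theta\rfloor$ with $\theta\in(0,1)$. There is a sequence of non-decreasing models for which, in both versions, $N_r/\underline N\to G_r(\frac1{1-\theta})$ for every $r\in\{1,2,\dots,\infty\}$. If $\theta<\frac13$, this remains true when the remainder $\Delta_\ell$ of [1] is added to $I_\ell$.*

*(c) For the same $k$, another sequence of non-decreasing models has threshold $(1-\theta)N_1$, with $N_1$ taken in either version.*

**Remark 3.** By Theorem 1 and Remark 1, the ratios in (a) have the largest possible order, and those in (b) are the largest possible. In (a), Fano's inequality for i.i.d. matrices [3] shows that they need $\Omega(p\log p/\log\log p)$ tests, far more than the optimum.

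*Proof of Theorem 4.*

*Step 1 (The Models):* For a set $\mathcal T\subseteq\{16,16^2,\dots\}$, define the staircase

$$F(v)=\frac12-\sum_{t\in\mathcal T}a_t\mathbf 1\{v<t\},\qquad a_t^2=\frac{w(t)}{\sqrt t},\qquad w(t)=\varepsilon^2(b+\log t).$$

Let $\gamma=\sqrt{2/(\pi(1-\beta'))}$, where $\beta'=\lim k/p$ in the fixed-size version and $\beta'=0$ in the Bernoulli version. Write $h=\log\log p$.

- For (a), take all powers of $16$, $\varepsilon=\frac18$, $b=0$ and $f=F$. Since $\sum_ta_t\le\frac18\sqrt{2\log16}<0.3$, (1) holds with $\rho=\frac15$.
- For (b), take the powers of $16$ in $[\log p,\,k/\log p]$, with $\varepsilon=1/(\sqrt k\log p)$ and $b=\log\frac pk$. Set $f(v)=F(v)+\alpha v$, where $\alpha=\varepsilon\sqrt{2\gamma b/k}$.
- For (c), take the model in (b) and multiply every $a_t$ by $\sqrt h$.

In (b) and (c), $f\to\frac12$ uniformly on $\{0,\dots,k\}$.

*Step 2 (Information Estimates):* Describe a test by its mean number of defectives $\nu$, which is $mk/p$ in the fixed-size version. Put $x=k/\ell$ and $J=xI_\ell$. Appendix C proves the following bounds for the staircases $F$ of (a) and (b), uniformly and in both versions:

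$$J\le Cw(\nu)\sqrt{x/\nu}\qquad\text{if }\nu\ge\max\{x,2\}, \tag{20}$$

$$J\le(\gamma+o(1))\,w(\max\{\nu,\log p\})\qquad\text{if }\nu\le2k/\log p, \tag{21}$$

$$J\ge(\gamma-o(1))\,w(t)\qquad\text{if }t\in\mathcal T,\ |\nu-t|\le1,\ t\to\infty,\ x/t\to\infty. \tag{22}$$

In (b) and (c), (3) gives $J=(2+o(1))x\sigma_\ell^2$. With $q=\nu/k$, the value of $\mathbb E[\mathrm{Var}(V\mid V_{\rm eq})]$ is $\ell q(1-q)$ in the Bernoulli version. In the fixed-size version it is multiplied by $\frac{p(p-k)}{(p-1)(p-k+\ell)}=1+o(1)$. So the linear term $\alpha v$ alone has

$$2x\sigma_\ell^2=(1+o(1))\,4q(1-q)\gamma\varepsilon^2b.$$

Since $\sigma_\ell$ is a seminorm, we obtain two regimes.

- If $\nu\le2k/\log p$, the last display is $O(\varepsilon^2)$. For the model in (b), (21) and (22) remain valid, and (20) gains an additive $O(\varepsilon^2)$.
- If $\nu>2k/\log p$, call the test *dense*. By the Chernoff bound, the staircase has $x\sigma_\ell^2\le ke^{-\nu/8}=O(\varepsilon^2)$. In both (b) and (c), therefore,

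$$J\le(\gamma+o(1))\varepsilon^2b,\quad\text{with asymptotic equality when }\nu=k/2+O(1). \tag{23}$$

*Step 3 (Lower Bounds in (a) and (b)):* Let $y_0$ be either $b+20h$ or $b+h^2$, and let $y_1=b+\log k-h$. We show that, uniformly in $r$,

$$N_r\ge(1-o(1))\Big(1-\frac{11h}{y_0}\Big)\frac k{\gamma\varepsilon^2}\,G_r(y_1/y_0). \tag{24}$$

Let $P_U$ attain $N_r$, and put $\mu=(\gamma\varepsilon^2N_r/k)P_U$. Then for every $\ell$,

$$\int\frac J{\gamma\varepsilon^2}\,d\mu\ge\frac{L_\ell}\ell\ge b+\log x-1. \tag{25}$$

We may assume that $\mu$ has total mass at most $y_1/y_0$, since otherwise (24) holds. Label each test by $u=\max\{y_0,b+\log\nu\}$, except that dense tests in (b) receive the label $y_0$.

Given $y\in[y_0,y_1]$, choose $\ell$ with $b+\log x\in[y-10h,y-9h]$. Tests with $u>y$ have $x/\nu\le(\log p)^{-9}$. By (20) they contribute $O(1)$ to (25), because the total mass is at most $\log p$ in (a) and is $O(1)$ in (b). Tests with $u\le y$ have $J\le(1+o(1))\gamma\varepsilon^2u$, by (21) and (23). Hence

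$$\int_{u\le y}u\,d\mu\ge(1-o(1))\Big(1-\frac{11h}{y_0}\Big)\,y\qquad\text{for all }y\in[y_0,y_1].$$

Rescale $\mu$ so that the right side is $y$. List the labels in $[y_0,y_1]$ as $u_1<\dots<u_{r'}$, where $r'\le r$ and necessarily $u_1=y_0$. Put $u_{r'+1}=y_1$, $M_0=0$ and $M_i=\int_{u\le u_i}u\,d\mu$.

Letting $y$ increase to $u_{i+1}$ shows that $M_i\ge u_{i+1}$. By summation by parts and the AM–GM inequality, the total mass is at least

$$\sum_{i\le r'}\frac{M_i-M_{i-1}}{u_i}\ge1+\sum_{i\le r'}\Big(\frac{u_{i+1}}{u_i}-1\Big)\ge G_{r'}(y_1/y_0)\ge G_r(y_1/y_0).$$

This proves (24).

*Step 4 (Part (a)):* Here $L_\ell/\ell=\log x+O(1)$. For $x$ above a large constant $x_0$, apply (22) with $t\in[\sqrt x,16\sqrt x)$. This gives $J\ge c\log x$, so $L_\ell/I_\ell=O(k)$.

For any fixed large $x_0$, monotonicity in (6) then provides one test size with $I_\ell=\Omega(1)$ for all $x\le x_0$. Thus $\underline N=O(p)$. Conversely, $\underline N\ge L_k/\log2=\Omega(p)$.

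The order of $N_r$ follows from Remark 1 and from (24) with $y_0=20h$. Since $G_r(\Lambda)\ge(\log\Lambda)^2/(2r)$, (24) also gives $N_r\ge ckh^2/r$ uniformly in $r$. With Theorem 1(ii), this proves the claim about the number of sizes.

With $y_0=h^2$, (24) gives $N_\infty\ge(1-o(1))kh/(\gamma\varepsilon^2)$. For the reverse bound, give weight $(1+\eta)k/(\gamma\varepsilon^2i)$ to a test with $|\nu-16^i|\le1$, for each $i\ge1$ with $16^i\le k$. Applying (22) to the steps $16^i\le x/\log x$ gives

$$\frac1\ell\sum_mn_mI_\ell(m)\ge(1+\eta-o(1))\log x\qquad\text{as }x\to\infty.$$

So every constraint with $x$ above some constant is met, and a further weight $O(k)$ meets the others. Summing the weights and letting $\eta\to0$,

$$N_\infty\sim\frac{kh}{\gamma\varepsilon^2}=32\sqrt{2\pi(1-\beta)}\,kh.$$

Since $L_\ell^*\ge4\log\binom k\ell\ge4\ell\log x$, Step 3 also applies to $N^*/4$. Together with $N^*\le4N_\infty$, this gives $N^*\sim4N_\infty$.

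Finally, the binomial local limit theorem gives $\Gamma(\lfloor t/\beta\rfloor)\ge c\sqrt t\,a_t^2\to\infty$ along $\mathcal T$. So Theorem 3(b) applies, and the threshold is $N^*$.

*Step 5 (Part (b)):* For $x\le(\log p)^3$, use (23). For larger $x$, use (22) with the largest $t\in\mathcal T$ not exceeding $x/\log p$. In both cases $J\ge(1-o(1))\gamma\varepsilon^2L_\ell/\ell$, so $\underline N\le(1+o(1))k/(\gamma\varepsilon^2)$.

In (24) we have $h/y_0\to0$ and $y_1/y_0\to\frac1{1-\theta}$. Together with (5), this gives the stated limit.

If $\theta<\frac13$, then $N_1\Delta_\ell=O(\ell k^3(\log p)^3/p)=o(L_\ell)$ uniformly in $\ell$. Adding $\Delta_\ell$ therefore changes each quantity in (2) by a factor $1+o(1)$.

*Step 6 (Part (c)):* A test that is not dense has

$$I_k=O\Big(h\big(\textstyle\sum_ta_t\big)^2+\varepsilon^2\Big)=O\big(h\varepsilon^2\sqrt{\log p}\big),$$

so $L_k/I_k=\omega(k/\varepsilon^2)$. For dense tests, apply (23), recalling that $\max_\ell L_\ell/\ell=L_1\sim\log p$. In both versions, this gives

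$$N_1\sim\frac k{(1-\theta)\gamma\varepsilon^2}.$$

We now bound $N^*$. For $x\le(\log p)^3$ we have $L_\ell^*\sim\ell b$, so weight $(1+o(1))k/(\gamma\varepsilon^2)$ at $\nu=k/2+O(1)$ meets these constraints.

For larger $x$, use a test at the lowest step of $\mathcal T$. By (22) and the rescaling of the steps, it has $J\ge ch\varepsilon^2\log p$. Since $L_\ell^*\le4\ell\log p$, weight $O(k/(h\varepsilon^2))$ meets these constraints.

Thus $N^*\le(1-\theta+o(1))N_1$. The reverse inequality follows from $N^*\ge\underline N$ and (5) with $r=1$. Theorem 3(a) completes the proof. ∎

## V. Conclusion

For noise bounded away from $0$ and $1$, the worst-case cost of exchanging the minimum and maximum in [1] is asymptotically $1+\log\frac1{1-\theta}$ when $k=\lfloor p^\theta\rfloor$, and has order $\log\log p$ when $k=\Theta(p)$. The time-sharing bound is always order-optimal, and attaining it can require an unbounded number of test sizes. Replacing $L_\ell$ by $L_\ell^*$ makes that bound exact in the two settings of Theorem 3.

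All of our converses are weak converses, and they do not cover noiseless outcomes. We have not determined the exact constant outside the settings of Theorem 3. The extremal models for $k=\lfloor p^\theta\rfloor$ depend on $p$, and we leave open the largest gap for a fixed model in that regime.

## Appendix

### A. Proof of (6)

With $j=k-\ell$, we have $I_\ell-I_{\ell-1}=I(s_{j+1};Y\mid s_1,\dots,s_j)\ge0$. We show that this is non-decreasing in $j$, by an argument similar to one in [15]. Condition throughout on $s_1,\dots,s_j$, where $j\le k-2$. Exchangeability and the chain rule give

$$I(s_{j+2};Y\mid s_{j+1})-I(s_{j+1};Y)=I(s_{j+1};s_{j+2}\mid Y)-I(s_{j+1};s_{j+2}).$$

The last mutual information equals $-\log(1-\frac1{p-j})$.

Given $Y$, the two items are distinct and have a common law $\pi$ on $p-j$ points. Data processing, applied to the event that they differ, bounds their conditional mutual information below by

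$$-\log\Big(1-\sum_a\pi_a^2\Big)\ge-\log\Big(1-\frac1{p-j}\Big).$$

So the difference is non-negative. In the Bernoulli version, the same identity holds for the independent entries, and the subtracted term is zero. ∎

### B. Proof of Lemma 1

Let $Y\sim W_{\bar T}$ and $Z_u=\sqrt u\,\phi(\bar T)+N$, where $N$ is standard Gaussian and independent of $(\bar T,Y,\bar Y)$. Put

$$g(u)=H(\bar T\mid Y,Z_u)-H(\bar T\mid\bar Y)-D.$$

We must show that $g(\delta)\le D/(\rho\delta)$.

Extend $W_\tau(y)=W_\tau(0)e^{\langle y,\phi(\tau)\rangle}$ to all $y\in\mathbb R^n$, and define the random convex function

$$\Phi(y)=\log\frac{\sum_\tau P_{\bar T|Z_u}(\tau\mid Z_u)W_\tau(y)}{P_{\bar T|Z_u}(\bar T\mid Z_u)W_{\bar T}(y)}.$$

Then $\mathbb E[\Phi(Y)]=H(\bar T\mid Y,Z_u)$. Also, $\mathbb E[\Phi(\bar Y)]$ equals $H(\bar T\mid\bar Y,Z_u)$ plus the conditional divergence between the true posterior and the posterior computed from $W$. By the chain rule, that divergence is at most $D(P_{\bar T\bar YZ_u}\|P_{\bar TYZ_u})=D$. Under any coupling of $Y$ and $\bar Y$ given $\bar T$, convexity therefore gives

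$$g(u)\le\mathbb E[\Phi(Y)-\Phi(\bar Y)]\le\mathbb E\langle\nabla\Phi(Y),Y-\bar Y\rangle. \tag{26}$$

Here $\nabla\Phi(Y)=\mathbb E[\phi(\bar T)\mid Y,Z_u]-\phi(\bar T)$. The I-MMSE identity [12] states that $\frac d{du}I(X;\sqrt uX+N)$ is half the minimum mean-square error in estimating $X$. Applied conditionally on $Y$, it gives

$$\mathbb E\|\nabla\Phi(Y)\|^2=-2g'(u).$$

Couple the vectors using independent uniform variables $\chi_i$ on $[0,1]$. Set $Y_i=\mathbf 1\{\chi_i\le f_i\}$ and $\bar Y_i=\mathbf 1\{\chi_i\le q_i\}$, where $f_i$ is the $i$-th mean of $W_{\bar T}$ and $q_i=\mathbb P[\bar Y_i=1\mid\bar T,\bar Y_1,\dots,\bar Y_{i-1}]$.

Given $\bar T$, $\chi_1,\dots,\chi_{i-1}$ and the whole vector $Y$, the mean of $Y_i-\bar Y_i$ is

$$Y_i\frac{[f_i-q_i]^+}{f_i}-(1-Y_i)\frac{[q_i-f_i]^+}{1-f_i}.$$

Its second moment is at most $\mathbb E[(f_i-q_i)^2]/\rho\le\mathbb E[d(q_i\|f_i)]/(2\rho)$. Jensen's inequality and the chain rule now give

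$$\mathbb E\big\|\mathbb E[Y-\bar Y\mid\bar T,Y,N]\big\|^2\le\frac D{2\rho}.$$

Since $\nabla\Phi(Y)$ is a function of $(\bar T,Y,N)$, Cauchy–Schwarz in (26) yields $g(u)\le\sqrt{-g'(u)D/\rho}$.

If $g(\delta)\le0$, we are done. Otherwise $D>0$, and $g>0$ on $[0,\delta]$ because $g$ is non-increasing. Then $(1/g)'\ge\rho/D$, and integrating gives $g(\delta)\le D/(\rho\delta)$. ∎

### C. Proofs of (20)–(22)

Binomial and hypergeometric variables are sums of independent Bernoulli variables. They therefore obey the Chernoff and Bernstein bounds. They also obey the local estimate

$$\sup_v\big|\sigma\,\mathbb P[V=v]-\varphi((v-\mathbb EV)/\sigma)\big|\le C/\sigma, \tag{27}$$

where $\sigma^2=\mathrm{Var}\,V$ and $\varphi$ is the standard normal density; see [16].

*Proof of (20).* We first show that a single step $\mathbf 1\{V<t\}$ has $\sigma_\ell^2\le x^{-1/2}$, adapting an argument of Peres [17]. This variance is half the probability that the step takes different values on two independent completions $S,S'$ of $T$. Given $|S\setminus S'|=i$, where $1\le i\le\ell$, the pair is uniform among pairs at that distance.

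To generate such a pair, choose $k$ disjoint random ordered pairs of items, and form $M=\lfloor k/i\rfloor$ blocks of $i$ pairs each. For each block, a fair bit decides whether its first or its second members enter $S$. Leftover pairs contribute their first members. Flipping a random bit produces $S'$.

For fixed items, the step is a linear threshold function of the bits. Its influences are the absolute values of its first-level Fourier coefficients, so they sum to at most $\sqrt M$. The probability of disagreement is therefore at most $M^{-1/2}\le\sqrt{2/x}$. In the Bernoulli version, use $2k$ independent entries and $i=\ell$.

A step with $t\le\nu/2$ also has $\sigma_\ell^2\le\mathbb P[V<t]\le e^{-\nu/8}$. By the triangle inequality and the geometric spacing of $\mathcal T$, the staircase has

$$\sigma_\ell\le x^{-1/4}\sum_{t>\nu/2}a_t+e^{-\nu/16}\sum_{t\le\nu/2}a_t\le C\sqrt{w(\nu)}\big((x\nu)^{-1/4}+e^{-\nu/16}\big).$$

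For $x\le\nu$, the second term is at most a constant times the first. Now (3) gives (20).

*Proof of (21).* By (6), $J\le kI_1$. Mutual information is at most the divergence from any reference output law, so

$$kI_1\le k\,\mathbb E\big[d(F(V)\|F(V_{\rm eq}))\big]=\sum_{t\in\mathcal T}t\,\mathbb P[V=t]\,d(F(t)\|F(t-1)).$$

By (3), each term is at most $C\sqrt t\,w(t)\mathbb P[V=t]$. As $t\to\infty$, the constant may be taken to be $2+o(1)$.

By passing to subsequences, it suffices to treat bounded $\nu$ and $\nu\to\infty$. For bounded $\nu$, the sum is at most $C\nu\max_{t\in\mathcal T}w(t)/\sqrt t=o(w(\log p))$.

For $\nu\to\infty$, Bernstein's inequality shows that the terms with $|t-\nu|>\nu^{2/3}$ total $o(w(\nu))$. At most one term remains. Since $\nu=o(k)$, we have $\mathrm{Var}\,V\sim\nu(1-\beta')$, and (27) bounds that term by $(\gamma+o(1))w(\nu)$.

*Proof of (22).* The variable $V_{\rm eq}$ has mean $t+O(1)$ and variance $(1+o(1))t(1-\beta')$. By (27), $\mathbb P[V_{\rm eq}=t-1]\sim\gamma/(2\sqrt t)$.

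Given this event, each hidden defective is tested with probability $q\sim t/k$. Indeed, $q=\frac{m-t+1}{p-k+\ell}$ in the fixed-size version, and $q=\nu/k$ in the Bernoulli version. The conditional probability $\pi$ that $V_{\rm dif}\ge1$ lies between $1-(1-q)^\ell$ and $\ell q$, so $\pi\sim t/x\to0$.

Since $F$ is non-decreasing and jumps by $a_t$ at $t$, the conditional variance of $F(V)$ is at least $\pi(1-\pi)a_t^2$. By (3),

$$J\ge2x\,\mathbb P[V_{\rm eq}=t-1]\,\pi(1-\pi)a_t^2=(\gamma-o(1))\,w(t).\qquad∎$$
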